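# Ensembles Without Bootstrapping: Sharp Lower Bounds for Biased Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble agent can diversify its models through random prior functions, through bootstrapping, or through both. For Bayesian linear regression, Dwaracherla et al. (2022) proved a lower bound on the expected KL-divergence between the posterior and an ensemble that does not bootstrap. They assumed that the ensemble is unbiased. In this paper, we remove this assumption and also allow all tuning to depend on the training inputs. The earlier inequality then fails, and we determine what replaces it. For centered Gaussian inputs and constant noise, in every dimension and at every sample size, an explicit spectral quantity gives the least attainable divergence up to a factor of 3. This factor is sharp, and it improves to 1 as the effective rank grows. For general inputs and heteroscedastic noise, we prove two-sided finite-sample bounds and compute the exact large-sample limit.

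## 1 Introduction

An agent that represents uncertainty by an ensemble needs its models to disagree by the right amount in every direction. Two common sources of disagreement are random prior functions, which perturb the regularizer, and bootstrapping, which perturbs the data. In linear regression, the two together reproduce the posterior. It is less clear whether careful tuning can make bootstrapping unnecessary.

Dwaracherla et al. (2022) studied this question for `ensemble-P`, the agent that uses prior functions only. Their main theorem shows that an *unbiased* `ensemble-P` is far from the posterior when the signal-to-noise ratio (SNR) differs across directions. In their proof, unbiasedness fixes the data weights and the regularization, leaving a single scalar to tune. The theorem therefore does not cover an agent that accepts some error in its mean to obtain a better covariance. Nor does it generally cover an agent that uses equal weights under heteroscedastic noise.

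We analyze all `ensemble-P` agents. How much bias helps depends on the geometry of the inputs. If the inputs lie on orthogonal axes, a biased agent approaches the posterior however unequal the SNRs are. If the inputs are elliptical, then in large samples bias removes at most two thirds of the earlier bound, and this fraction is sharp. When the effective rank $r$ is large, it removes at most about $4/r$ of the bound, which is also sharp. We further show that when dimension and sample size are proportional, every `ensemble-P` agent can incur a divergence linear in the dimension even though all SNRs are equal.

Section 2 discusses earlier work and Section 3 describes the problem. Section 4 presents the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Literature review

Lakshminarayanan et al. (2017) obtained diverse models from random initialization, and Osband et al. (2018) added randomized prior functions. Perturbing both the prior and the observations gives exact posterior samples in linear-Gaussian models (Papandreou and Yuille, 2010; Lu and Van Roy, 2017). Nixon et al. (2020), however, found no benefit from bootstrapping in deep learning experiments.

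Pearce et al. (2020) computed the covariance of an ensemble that perturbs only its regularizer. They also showed that such an ensemble is exact if the covariance of the perturbation is built from the likelihood. We follow Dwaracherla et al. (2022) in keeping the prior function isotropic, like the true prior. Their Theorem 1, restated as (3) below, is the closest result to ours. We know of no earlier extension of it to biased agents.

Our proofs use several known ideas. Log-determinant duality is familiar from optimal design (Kiefer and Wolfowitz, 1960), and the fixed-point equation for our optimal weights resembles that of Tyler (1987). The factor $1/3$ comes from a hypercontractive inequality in the sense of Bonami (1970) and Ahlswede and Gács (1976). We reduce that inequality to two points by the extreme-point argument that Ordentlich and Polyanskiy (2020) used for strong data processing constants.

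## 3 Preliminaries

Let $\theta_*\sim N(0,\sigma_0^2I)$ in $\mathbb R^d$. The inputs $X_0,\dots,X_{T-1}$ are i.i.d. from $P_X$ and independent of $\theta_*$. The outputs are
$$Y_{t+1}=\theta_*^\top X_t+\sigma(X_t)\xi_t,$$
where $\sigma(\cdot)>0$ is known and the $\xi_t$ are independent standard normal noises. Write $\mathcal D_T$ for the data. The $m$-th model of an `ensemble-P` agent is
$$\hat\theta_m=\arg\min_\theta\ \sum_{t=0}^{T-1}\frac{\nu_t}{2}\big(\theta^\top X_t-Y_{t+1}\big)^2+\frac\lambda2\|\theta-\tilde\theta_m\|^2,\qquad \tilde\theta_m\sim N(0,\hat\sigma_0^2I). \tag{1}$$
Here $\nu_t\ge0$. We take $\lambda,\hat\sigma_0>0$, since otherwise the loss contains no prior function. An agent with infinitely many models is evaluated by
$$K=\mathbb E\Big[\mathbf d_{\rm KL}\big(\mathbb P(\theta_*\in\cdot\mid\mathcal D_T)\,\big\|\,\mathbb P(\hat\theta_m\in\cdot\mid\mathcal D_T)\big)\Big]. \tag{2}$$

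We consider the two classes of agents in Table 1. Both may use knowledge of $T$, $P_X$, $\sigma_0$ and $\sigma(\cdot)$, and neither has to be unbiased. The second class contains the first, so $K_T^{\rm ad}\le K_T^{\rm fix}$.

| agent | weights $\nu_t$ | $\lambda$ and $\hat\sigma_0$ | infimum of $K$ |
|---|---|---|---|
| fixed | $\nu(X_t)$, for any function $\nu$ | any constants | $K_T^{\rm fix}$ |
| adaptive | any functions of all inputs | any functions of all inputs | $K_T^{\rm ad}$ |

*Table 1: Classes of `ensemble-P` agents. All functions are measurable.*

Let $U_t=\sigma_0X_t/\sigma(X_t)$, and let $U$ be a generic copy. We assume $0<\mathbb E\|U\|^2<\infty$ and define
$$\Gamma=\mathbb E[UU^\top],\qquad S=\sum_{t=0}^{T-1}U_tU_t^\top .$$
The eigenvalues $\gamma_1,\dots,\gamma_d$ of $\Gamma$, with mean $\bar\gamma$, are the expected SNRs along orthonormal eigenvectors $v_1,\dots,v_d$.

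An agent is *unbiased* if $\mathbb E[\hat\theta_m\mid\mathcal D_T]=\mathbb E[\theta_*\mid\mathcal D_T]$. Dwaracherla et al. (2022) showed that an ensemble with bootstrapping attains $K=0$, whereas unbiased fixed agents satisfy
$$K\ \ge\ L_T:=\frac12\sum_{i=1}^d\ln\frac{1+T\bar\gamma}{1+T\gamma_i}. \tag{3}$$

## 4 Bayesian linear regression with biased agents

### 4.1 Spectrum and overlap of the inputs

For a nonzero matrix $C\succeq0$ with eigenvalues $c_1,\dots,c_d$ of mean $\bar c$, define
$$L(\rho;C)=\frac12\sum_{i=1}^d\ln\frac{(\rho^2+\bar c)(1+c_i)}{(\rho+c_i)^2},\qquad R(C)=\inf_{\rho>0}L(\rho;C),\qquad r(C)=\frac{\operatorname{tr}C}{\max_ic_i}.$$
The parameter $\rho$ is the strength of regularization relative to its Bayesian value, and $L(1;T\Gamma)=L_T$. The number $r(C)$ is the effective rank. We measure the sampling fluctuation of the inputs by
$$\Delta_T=\ln\det(I+T\Gamma)-\mathbb E\ln\det(I+S).$$
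Finally, let $G$ be the vector with coordinates $G_i=v_i^\top U/\sqrt{\gamma_i}$, indexed by those $i$ with $\gamma_i>0$. Thus $\mathbb E[GG^\top]=I$.

**Proposition 1.**

*(a) $R(C)$ is nonnegative and is attained at some $\rho\ge1$. Moreover,*
$$0\le L(1;C)-R(C)\le\frac12\sum_{i=1}^d\ln\Big(1+\frac{(c_i-\bar c)^2}{\bar c\,(1+c_i)^2}\Big).$$
*In particular, if $\Gamma\succ0$ then $R(T\Gamma)=L_T-O(1/T)$.*

*(b) $\Delta_T\to0$ as $T\to\infty$, and*
$$0\le\Delta_T\le\big(1+\ln(1+T\max_i\gamma_i)\big)\,\frac{\mathbb E\|G\|^4}{T}.$$

Reweighting is most effective when different inputs carry information about different directions. To quantify this, for $i\ne j$ and $p\in(0,1)$ let
$$o_{ij}(p)=\mathbb E\left[\frac{G_i^2G_j^2}{pG_i^2+(1-p)G_j^2}\right],$$
where $0/0=0$ here and below. The *overlap* $\omega$ is the largest number in $[0,1]$ such that
$$\omega\,\big(1-o_{ij}(p)\big)\le2\sqrt{p(1-p)}\;o_{ij}(p)\qquad\text{for all }i\neq j\text{ and }p\in(0,1). \tag{4}$$
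If $\Gamma$ has repeated eigenvalues, any eigenbasis may be used.

We call $U$ *elliptical* if the law of $G$ is rotation invariant. For example, this holds if $P_X=N(0,C)$ with $C\succ0$ and $\sigma^2(x)$ is a function of $x^\top C^{-1}x$.

**Proposition 2.**

*(a) If $U$ is elliptical, then $\omega=1$.*

*(b) If $P_X$ has a log-concave density with mean zero and $\sup\sigma^2/\inf\sigma^2\le h$, then $\omega\ge c_0h^{-6}$ for a universal constant $c_0>0$.*

Both propositions are proved in Appendix B.

### 4.2 Benefits of bootstrapping

Define
$$\kappa(r)=\begin{cases}1/3,& r\le12,\\[2pt] 1-\dfrac4{r-6},& r>12.\end{cases}$$
Our main result replaces (3) by a bound that holds for every agent.

**Theorem 1.** *For every $d$, $T$, input distribution and noise function,*
$$\frac\omega3\,R(T\Gamma)-\frac{\Delta_T}2\ \le\ K_T^{\rm ad}\ \le\ K_T^{\rm fix}\ \le\ R(T\Gamma)+\frac{\Delta_T}2 .$$
*If $U$ is elliptical, the factor $\omega/3$ can be replaced by $\kappa(r(\Gamma))$.*

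The proof is in Appendix C. For elliptical $U$ with $\Gamma\succ0$, Proposition 1 shows that every agent, biased or not, has $K\ge\kappa(r(\Gamma))L_T-o(1)$. Proposition 2(b) gives a dimension-free factor for log-concave inputs with bounded heteroscedasticity as well.

The remainder $\Delta_T$ may dominate when $T$ is small relative to $d$. For Gaussian inputs, we can remove it by using the empirical spectrum.

**Theorem 2.** *If $U\sim N(0,\Gamma)$, then for every $d$, $T$ and $\Gamma\neq0$,*
$$\frac13\,\mathbb E[R(S)]\ \le\ \mathbb E\big[\kappa(r(S))\,R(S)\big]\ \le\ K_T^{\rm ad}\ \le\ \mathbb E[R(S)].$$

The agent that gives the upper bound keeps the Bayesian weights and tunes only $\lambda$ and $\hat\sigma_0$. Tuning all $T$ weights as well gains at most a factor of 3.

Since $\kappa(r)\to1$, Theorem 2 also yields exact high-dimensional limits. In the following case all SNRs are equal, so $L_T=0$.

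**Corollary 1.** *Fix $\tau>0$ and let $U\sim N(0,(\tau/T)I)$. Let $d,T\to\infty$ with $d/T\to y\in(0,\infty)$, and let $Z$ have the Marchenko–Pastur law with ratio $y$ and mean 1. Then $K_T^{\rm ad}/d$ and $K_T^{\rm fix}/d$ both converge to*
$$\min_{0\le x\le1}\ \frac12\,\mathbb E\ln\frac{(1+\tau x^2)(1+\tau Z)}{(1+\tau xZ)^2}\ >\ 0 .$$

Theorem 2 and Corollary 1 are proved in Appendix D. Dwaracherla et al. (2022) observed that for isotropic Gaussian inputs and constant noise, `ensemble-P` performs well when $d$ is fixed and $T$ is large. Corollary 1 shows that this does not extend to the proportional regime.

### 4.3 When tuning can replace bootstrapping

For fixed $d$, we can compute the large-sample limit exactly, with no assumption on the shape of the input distribution. For $B\succ0$, let
$$Q(B)=\mathbb E\left[\frac{(U^\top BU)^2}{\|U\|^2}\right],\qquad \Phi(B)=\ln\det B+\frac12\ln\det\Gamma-\frac d2\ln\frac{Q(B)}d .$$

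**Theorem 3.** *If $\Gamma\succ0$, then*
$$\lim_{T\to\infty}K_T^{\rm ad}=\lim_{T\to\infty}K_T^{\rm fix}=\max_{B\succ0}\Phi(B).$$
*For a maximizer $B_*$, the limit is achieved by fixed agents with $\nu(x)\propto x^\top B_*x/(\|x\|^2\sigma^2(x))$. The limit is zero if and only if $X_t$ is almost surely either zero or an eigenvector of $\Gamma$.*

Inputs supported on orthogonal axes satisfy the last condition and can produce any $\Gamma\succ0$. Hence (3) is false for biased agents, and a factor such as $\omega$ is necessary in Theorem 1. Whenever the condition fails, bootstrapping keeps a positive advantage over every agent in Table 1.

The other features of Theorem 1 are also necessary.

**Proposition 3 (sharpness).**

*(a) For every $d\ge2$, there are matrices $\Gamma_\epsilon\to I$ such that, for $U\sim N(0,\Gamma_\epsilon)$,*
$$\limsup_{\epsilon\to0}\ \lim_{T\to\infty}\frac{K_T^{\rm fix}}{R(T\Gamma_\epsilon)}\le\frac d{d+4}.$$
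*Consequently, in Theorems 1 and 2 the constant $1/3$ cannot be increased, and $\kappa(r)$ cannot be replaced for all large $r$ by $1-a/r$ with $a<4$.*

*(b) For $U\sim N(0,\operatorname{diag}(1,0))$, we have $L_T\to\infty$ while $K_T^{\rm fix}$ stays bounded. Thus $R(T\Gamma)$ cannot be replaced by $L_T$ in the lower bound.*

*(c) We always have $K_1^{\rm fix}\le1/2$, while $R(\Gamma)$ is unbounded over Gaussian inputs in $\mathbb R^2$. Thus the remainder cannot be deleted from the lower bound of Theorem 1.*

Theorem 3 and Proposition 3 are proved in Appendix E.

## 5 Conclusion

The benefit of bootstrapping in linear regression does not rely on comparison with an unbiased agent. For elliptical inputs, it survives arbitrary input-dependent tuning up to a sharp constant factor. For general inputs with $\Gamma\succ0$, it vanishes in large samples exactly when the inputs are eigenvectors of $\Gamma$. We have not determined the best factor at intermediate effective ranks, or the best dependence on the overlap. Our analysis also does not cover tuning that depends on the outputs, or anisotropic prior functions.

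# Appendices

## A Expected KL-divergence of an arbitrary agent

Reparametrize an agent by $\ell=\sigma_0/\hat\sigma_0$ and $w_t=\nu_t\sigma^2(X_t)/(\lambda\sigma_0\hat\sigma_0)$. Every choice of $\ell>0$ and $w_t\ge0$ arises in this way. Put
$$A=\ell I+\sum_tw_tU_tU_t^\top,\qquad J=d\ell^2+\sum_tw_t^2\|U_t\|^2 .$$

**Lemma 1.** *Given the inputs, the conditional expectation of the KL-divergence in (2) is*
$$k=\tfrac12\ln\det(I+S)-\ln\det A+\tfrac12(J-d). \tag{5}$$

*Proof.* Rescale to $\vartheta=\theta/\sigma_0$, which preserves KL-divergence. Let $y_t=Y_{t+1}/\sigma(X_t)=\vartheta_*^\top U_t+\xi_t$. The posterior of $\vartheta_*$ is Gaussian with covariance $(I+S)^{-1}$.

The normal equation of (1) is $A\hat\vartheta_m=\sum_tw_ty_tU_t+\tilde\theta_m/\hat\sigma_0$. So, given the data, $\hat\vartheta_m\sim N(\hat\mu,A^{-2})$ with $\hat\mu=A^{-1}\sum_tw_ty_tU_t$. The KL-divergence is therefore
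$$\tfrac12\ln\det(I+S)-\ln\det A-\tfrac d2+\tfrac12\,\mathbb E\big[\|A(\vartheta_*-\hat\mu)\|^2\mid\mathcal D_T\big].$$
Finally, $A(\vartheta_*-\hat\mu)=\ell\vartheta_*-\sum_tw_t\xi_tU_t$, whose expected squared norm given the inputs is $J$. ∎

For a number $\ell>0$ and a function $w=w(U)\ge0$ with $\mathbb E[w^2\|U\|^2]<\infty$, define
$$F(\ell,w)=\frac d2\ln\Big(\ell^2+\frac Td\,\mathbb E[w^2\|U\|^2]\Big)-\ln\det\big(\ell I+T\,\mathbb E[wUU^\top]\big)+\frac12\ln\det(I+T\Gamma).$$
Multiplying $\ell$ and $w$ by the same positive constant leaves $F$ unchanged. Also, $F(\rho,1)=L(\rho;T\Gamma)$.

**Lemma 2.**

*(a) Let $U_0,\dots,U_{T-1}$ each have the law of $U$, with any dependence between them. Let $\ell>0$ and $w_t\ge0$ be any random variables on the same space. Then $\mathbb E[k]\ge\inf F-\Delta_T/2$, where $\Delta_T$ is computed under this joint law.*

*(b) For i.i.d. inputs and any $(\ell,w)$, some fixed agent with $w_t\propto w(U_t)$ has*
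$$K=F(\ell,w)+\Delta_T(\ell,w)-\Delta_T/2 .$$
*Here $\Delta_T(\ell,w)=\ln\det\mathbb E[A]-\mathbb E\ln\det A$, evaluated at $w_t=w(U_t)$.*

*(c) For every $B\succ0$,*
$$\inf F\ge\frac12\ln\det(I+T\Gamma)+\ln\det B-\frac d2\ln\Big(\frac{(\operatorname{tr}B)^2}{d^2}+\frac Td\,Q(B)\Big). \tag{6}$$

*Proof.* (a) Since $x\le x^2/4+1$, we have $\ln\det A\le\operatorname{tr}A\le J/4+\operatorname{tr}(I+S)$. If $\mathbb E[J]=\infty$, it follows that $\mathbb E[k]=\infty$.

Otherwise $A$ is integrable. Let $\bar\ell=\mathbb E[\ell]$ and $\bar w(u)=T^{-1}\sum_t\mathbb E[w_t\mid U_t=u]$ for $u\neq0$, with $\bar w(0)=0$. Then
$$\mathbb E[A]=\bar\ell I+T\,\mathbb E[\bar wUU^\top],\qquad \mathbb E[J]\ge d\bar\ell^2+T\,\mathbb E[\bar w^2\|U\|^2],$$
the latter by Jensen's inequality. Take expectations in (5), and use $\mathbb E\ln\det A\le\ln\det\mathbb E[A]$ and $x-d\ge d\ln(x/d)$. This gives $\mathbb E[k]\ge F(\bar\ell,\bar w)-\Delta_T/2$.

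(b) Rescale $(\ell,w)$ so that $\mathbb E[J]=d$, which changes neither $F$ nor $\Delta_T(\ell,w)$. Then take expectations in (5).

(c) Let $\bar A=\ell I+T\,\mathbb E[wUU^\top]$. The AM–GM inequality gives $\ln\det\bar A+\ln\det B\le d\ln(\operatorname{tr}(B\bar A)/d)$. By Cauchy–Schwarz,
$$\Big(\frac{\operatorname{tr}(B\bar A)}d\Big)^2=\Big(\ell\,\frac{\operatorname{tr}B}d+\frac Td\,\mathbb E[w\,U^\top BU]\Big)^2\le\Big(\ell^2+\frac Td\,\mathbb E[w^2\|U\|^2]\Big)\Big(\frac{(\operatorname{tr}B)^2}{d^2}+\frac Td\,Q(B)\Big).$$
Combining the two inequalities proves (6). ∎

## B Proofs for Propositions 1 and 2

### Proof for Proposition 1

(a) By Cauchy–Schwarz, $(\rho+c_i)^2\le(\rho^2+c_i)(1+c_i)$. Concavity of the logarithm then gives $L(\rho;C)\ge0$. Next,
$$\partial_\rho L(\rho;C)=\frac{d\rho}{\rho^2+\bar c}-\sum_i\frac1{\rho+c_i}. \tag{7}$$
For $\rho<1$ this is negative, because the sum is at least $d/(\rho+\bar c)$. As $\rho\to\infty$ it equals $d\bar c/\rho^2+O(\rho^{-3})$, which is eventually positive. So the infimum is attained at a stationary point $\rho\ge1$.

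Cauchy–Schwarz also gives $(\rho+c_i)^2\le(\rho^2+\bar c)(1+c_i^2/\bar c)$. Hence, for every $\rho$,
$$L(1;C)-L(\rho;C)\le\frac12\sum_i\ln\frac{(1+\bar c)(\bar c+c_i^2)}{\bar c\,(1+c_i)^2},$$
which equals the stated bound.

(b) Jensen's inequality gives $\Delta_T\ge0$. To prove convergence, restrict to the range of $\Gamma$, so that $\Gamma\succ0$. Fix $\epsilon\in(0,1)$, and fix $b$ large enough that $\Gamma_b=\mathbb E[UU^\top\mathbf 1\{\|U\|\le b\}]\succ0$. Chebyshev's inequality for the truncated sum gives $S\succeq(1-\epsilon)T\Gamma_b$ with probability $1-O(1/T)$. Since $\ln\det(I+S)\ge0$ always,
$$\mathbb E\ln\det(I+S)\ge\big(1-O(1/T)\big)\ln\det\big(I+(1-\epsilon)T\Gamma_b\big).$$
Thus $\limsup_T\Delta_T\le\ln\det\Gamma-\ln\det((1-\epsilon)\Gamma_b)$. Now let $b\to\infty$ and $\epsilon\to0$.

For the rate, let $N=(I+T\Gamma)^{-1/2}(I+S)(I+T\Gamma)^{-1/2}$. Then $\mathbb E[N]=I$, so $\Delta_T=\mathbb E\operatorname{tr}(N-I-\ln N)$. Every eigenvalue $x$ of $N$ is at least $x_0=1/(1+T\max_i\gamma_i)$, and hence
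$$x-1-\ln x=(x-1)^2\int_0^1\frac{u\,du}{1-u+ux}\le(x-1)^2\int_0^1\frac{du}{\max(1-u,x_0)}=(x-1)^2\Big(1+\ln\frac1{x_0}\Big).$$
By independence, $\mathbb E\|N-I\|_F^2\le T\,\mathbb E[(U^\top(I+T\Gamma)^{-1}U)^2]\le\mathbb E\|G\|^4/T$. ∎

### Proof for Proposition 2

Write $q=1-p$. The identity $(px+qy)(qx+py)-xy=pq(x-y)^2$ gives
$$1-o_{ij}(p)=pq\;\mathbb E\left[\frac{(G_i^2-G_j^2)^2}{pG_i^2+qG_j^2}\right]. \tag{8}$$

(a) Let $g$ be a standard Gaussian vector of the same dimension as $G$. Both vectors are rotation invariant, and $\mathbb E\|G\|^2=\mathbb E\|g\|^2$. Therefore
$$\mathbb Ef(G)=\mathbb Ef(g)\quad\text{for every }f\ge0\text{ that is homogeneous of degree 2}. \tag{9}$$
Polar coordinates, with $x$ the tangent of the angle, now give
$$o_{ij}(p)=\frac2\pi\int_{-\infty}^\infty\frac{x^2\,dx}{(1+x^2)^2(p+qx^2)}=\frac1{(\sqrt p+\sqrt q)^2}=\frac1{1+2\sqrt{pq}}.$$
So (4) holds with equality for $\omega=1$.

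(b) We use Kim and Samworth (2016, Theorem 5(a) in the arXiv version): there are constants $a_0,b_0>0$ such that every upper semicontinuous log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $e^{b_0-a_0\|x\|}$.

The vector $V=(G_i,G_j)\,\sigma(X)/\inf\sigma$ is a linear image of the input $X$. It is therefore log-concave with mean zero, and its covariance lies between $I$ and $hI$. So its density is at most $e^{b_0-a_0\|x\|/\sqrt h}$.

Let $\mu$ be the law of the angle of $(G_i,G_j)$, weighted by $G_i^2+G_j^2$. This measure has mass 2. Since $V$ has the same angle and at least the same norm, the density of $\mu$ is at most
$$\int_0^\infty s^3e^{b_0-a_0s/\sqrt h}\,ds=\frac\Lambda\pi,\qquad\text{where }\Lambda=6\pi e^{b_0}a_0^{-4}h^2 .$$
In particular, $\Lambda\ge1$. For a standard Gaussian pair, the corresponding density is $1/\pi$. Hence (8) and part (a) give $1-o_{ij}(p)\le2\Lambda\sqrt{pq}$.

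Let $\psi\in[0,\pi/4]$ be the angle to the nearest axis. Under $\mu$ it has mass 2 and density at most $8\Lambda/\pi$. Since $\sin^2\psi\ge8\psi^2/\pi^2$,
$$o_{ij}(p)\ge\mathbb E\min(G_i^2,G_j^2)=\int\sin^2\psi\,d\mu\ge\int_0^{\pi/(4\Lambda)}\frac{8\psi^2}{\pi^2}\cdot\frac{8\Lambda}\pi\,d\psi=\frac1{3\Lambda^2}.$$
Thus $\omega\ge1/(3\Lambda^3)$. ∎

## C Proof for Theorem 1

By Lemma 2(a), the lower bounds follow from lower bounds on $\inf F$. In this appendix, $c_i=T\gamma_i$, $\bar c=T\bar\gamma$ and $R=R(T\Gamma)$.

### C.1 A hypercontractive inequality

**Lemma 3.** *Let $W$ take two nonnegative values with probabilities $p\in(0,1)$ and $q=1-p$. Let $\mu$ be its mean, $v$ its variance, and $\beta=1/(2\sqrt{pq})$. For $\omega\in[0,1]$ and $\alpha=6/(3-\omega)$,*
$$\|W\|_\alpha^2\le\mu^2+(1+\omega\beta)\,v .$$

*Proof.* First let $\omega=1$, so that $\alpha=3$. The case $\mu=0$ is trivial, so rescale to $\mu=1$. Put $x=\sqrt v$, $n=\beta+1$ and $z=\beta-1\ge0$. The absolute skewness of $W$ is $|p-q|/\sqrt{pq}=2\sqrt{nz}$. Hence
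$$\mathbb E[W^3]\le1+3x^2+2\sqrt{nz}\,x^3 .$$
Expanding with $n=z+2$ gives
$$\begin{aligned}
&(1+nx^2)^3-\big(1+3x^2+2\sqrt{nz}\,x^3\big)^2\\
&\qquad=x^2\Big[3z-4\sqrt{nz}\,x+(3n^2-9)x^2-12\sqrt{nz}\,x^3+(n^3-4nz)x^4\Big]\\
&\qquad=x^2\Big[\big(\tfrac13+x^2\big)\big(3\sqrt z-2\sqrt n\,x\big)^2+\big(3z^2+\tfrac53z+\tfrac13\big)x^2+nz^2x^4\Big]\ \ge\ 0 .
\end{aligned}$$
So $\|W\|_3^2\le\mu^2+(1+\beta)v$.

For general $\omega$, we have $1/\alpha=(1-\omega)/2+\omega/3$. Hölder's inequality and AM–GM give
$$\|W\|_\alpha^2\le(1-\omega)\|W\|_2^2+\omega\|W\|_3^2\le\mu^2+(1+\omega\beta)v.\qquad∎$$

**Lemma 4.** *Let $\omega$ be the overlap and $\alpha=6/(3-\omega)$. For $w\ge0$ with $\mathbb E[w^2\|U\|^2]<\infty$, put $a_i=\mathbb E[wG_i^2]$ and $b_i=\mathbb E[w^2G_i^2]$. Then every probability vector $\pi$ on $\{i:\gamma_i>0\}$ satisfies*
$$\sum_i\pi_ia_i^\alpha\le\Big(\sum_i\pi_ib_i\Big)^{\alpha/2}.$$

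*Proof.* The probability vectors with a given value of $\sum_i\pi_ib_i$ form a polytope whose vertices have at most two nonzero entries. The left side is linear in $\pi$, so it suffices to check these vertices. For one nonzero entry, the claim is $a_i^2\le b_i$, which follows from Cauchy–Schwarz and $\mathbb E[G_i^2]=1$.

Suppose that $\pi_i=p$ and $\pi_j=q=1-p$. Let $W$ equal $a_i$ or $a_j$ with these probabilities. In the notation of Lemma 3, $\mu=pa_i+qa_j$ and $v=pq(a_i-a_j)^2$. We have
$$a_i-a_j=\mathbb E\big[(w-\mu)(G_i^2-G_j^2)\big].$$
Cauchy–Schwarz and (8) therefore give
$$v\le\big(1-o_{ij}(p)\big)\,\mathbb E\big[(w-\mu)^2(pG_i^2+qG_j^2)\big]=\big(1-o_{ij}(p)\big)\big(pb_i+qb_j-\mu^2\big).$$
Condition (4) is equivalent to $(1-o_{ij}(p))(1+\omega\beta)\le1$. Hence
$$pb_i+qb_j\ge\mu^2+(1+\omega\beta)v\ge\|W\|_\alpha^2,$$
where the last step is Lemma 3. ∎

### C.2 The bound in terms of overlap

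**Lemma 5.** $\inf F\ge(\omega/3)R$.

*Proof.* If $\mathbb E[w^2\|U\|^2]=0$, then $F(\ell,w)=\lim_{\rho\to\infty}L(\rho;T\Gamma)\ge R$.

Otherwise, rescale $(\ell,w)$ so that $\mathbb E[w^2\|U\|^2]=\operatorname{tr}\Gamma$. Use the notation of Lemma 4, with $a_i=b_i=0$ when $\gamma_i=0$. The normalization says that $\sum_ic_ib_i=d\bar c$. Applying Lemma 4 with $\pi_i=c_i/(d\bar c)$ gives $\sum_ic_ia_i^\alpha\le d\bar c$. By concavity of the logarithm,
$$\sum_i\ln(\ell^2+c_ia_i^\alpha)\le d\ln(\ell^2+\bar c). \tag{10}$$

In the eigenbasis of $\Gamma$, the matrix $\ell I+T\,\mathbb E[wUU^\top]$ has diagonal entries $\ell+c_ia_i$. By Hadamard's inequality, its determinant is at most their product. Hölder's inequality for sums of two terms gives
$$\ell+c_ia_i\le(1+c_i)^{1/\alpha}\,(\ell^2+c_ia_i^\alpha)^{1/\alpha}\,(\ell+c_i)^{1-2/\alpha}.$$
Combining these facts with (10), we obtain
$$F(\ell,w)\ge\Big(1-\frac2\alpha\Big)\Big[\frac d2\ln(\ell^2+\bar c)+\frac12\sum_i\ln(1+c_i)-\sum_i\ln(\ell+c_i)\Big]=\frac\omega3\,L(\ell;T\Gamma)\ge\frac\omega3R.\qquad∎$$

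### C.3 The bound in terms of effective rank

**Lemma 6.** *If $U$ is elliptical and $r=r(\Gamma)>6$, then $\inf F\ge\big(1-\frac4{r-6}\big)R$.*

*Proof.* **Step 1: choice of $B$ in (6).** Let $\rho$ minimize $L(\cdot\,;T\Gamma)$, and put
$$\eta=\rho^2+\bar c,\qquad B=(\rho I+T\Gamma)^{-1},\qquad h_i=\frac{c_i}{\rho+c_i},\qquad n=\sum_ih_i .$$
Stationarity in (7) gives $\operatorname{tr}B=d\rho/\eta$, and so $n=d-\rho\operatorname{tr}B=d\bar c/\eta$.

Define probability vectors $p_i=c_i/(d\bar c)$ and $q_i=h_i/n$, and let $\delta=q-p$. For $g\sim N(0,I)$, put
$$\chi=\mathbb E\left[\frac{(\sum_i\delta_ig_i^2)^2}{\sum_ip_ig_i^2}\right].$$
By (9) and $\sum_i\delta_i=0$,
$$\frac Td\,Q(B)=\frac{n^2}{d^2\bar c}\;\mathbb E\left[\frac{(\sum_iq_ig_i^2)^2}{\sum_ip_ig_i^2}\right]=\frac{\bar c}{\eta^2}(1+\chi).$$
The argument of the last logarithm in (6) is thus $(1+n\chi/d)/\eta$. Therefore
$$\inf F\ge R-\frac d2\ln\Big(1+\frac{n\chi}d\Big)\ge R-\frac{n\chi}2 . \tag{11}$$

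**Step 2: bounding $\chi$.** Let $\varphi(x)=\prod_i(1+xp_i)^{-1/2}$. Using $1/a=\frac12\int_0^\infty e^{-xa/2}dx$ and computing the Gaussian expectation,
$$\chi=\int_0^\infty\left[\frac12\Big(\sum_i\frac{\delta_i}{1+xp_i}\Big)^2+\sum_i\frac{\delta_i^2}{(1+xp_i)^2}\right]\varphi(x)\,dx .$$
The second sum is at most $\|\delta\|^2$. For the first, use $\sum_i\delta_i=0$, Cauchy–Schwarz and $p_i\le1/r$:
$$\frac12\Big(\sum_i\frac{\delta_i}{1+xp_i}\Big)^2\le\frac{\|\delta\|^2}2\sum_i\Big(\frac{xp_i}{1+xp_i}\Big)^2\le\|\delta\|^2\,\frac{x^2}{r+x}\cdot\frac{-\varphi'(x)}{\varphi(x)} .$$
Concavity gives $\ln(1+xp_i)\ge rp_i\ln(1+x/r)$, so $\varphi(x)\le(1+x/r)^{-r/2}$. We integrate by parts, noting that the boundary terms vanish because $r>2$. This gives
$$\chi\le\|\delta\|^2\int_0^\infty\Big(2-\frac{r^2}{(r+x)^2}\Big)\varphi(x)\,dx\le\|\delta\|^2\Big(\frac{4r}{r-2}-\frac{2r}{r+2}\Big)\le\frac{2r}{r-6}\,\|\delta\|^2 . \tag{12}$$

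**Step 3: bounding $\|\delta\|$.** Let $x_i=\eta/(\rho+c_i)$, so that $q_i=x_ip_i$. An index with the largest $c_i$ has the largest $q_i$ and the smallest $x_i$. That smallest value is at most 1, because $\sum_ip_ix_i=1$. Hence $q_i\le1/r$ for all $i$.

For $p_i>0$, Taylor's theorem gives $q_i\ln(q_i/p_i)-q_i+p_i\ge\delta_i^2/(2\max(p_i,q_i))$. Summing over $i$,
$$\|\delta\|^2\le\frac2r\sum_iq_i\ln x_i . \tag{13}$$
Next, $(1+c_i)/(\rho+c_i)=h_i+(1-h_i)/\rho$. By concavity of the logarithm,
$$2R=\sum_i\ln\Big(h_ix_i+(1-h_i)\frac{x_i}\rho\Big)\ge\sum_ih_i\ln x_i+\sum_i(1-h_i)\ln\frac{x_i}\rho .$$
The last sum is at least $\sum_i(1-h_i)(1-\rho/x_i)=\rho\operatorname{tr}B-d\rho^2/\eta=0$. Thus $n\sum_iq_i\ln x_i\le2R$.

Together with (12) and (13), this gives $n\chi/2\le4R/(r-6)$. Substituting into (11) proves the lemma. ∎

### C.4 Completing the proof

Lemmas 1, 2(a) and 5 give the general lower bound. For elliptical $U$, Proposition 2(a) and Lemmas 5 and 6 give
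$$\inf F\ge\kappa(r(\Gamma))\,R(T\Gamma), \tag{14}$$
which yields the improved factor.

For the upper bound, apply Lemma 2(b) with $w=1$ and $\ell=\rho$, where $\rho\ge1$ minimizes $L(\cdot\,;T\Gamma)$. The trace of the inverse is convex, so
$$\partial_\rho\Delta_T(\rho,1)=\operatorname{tr}(\rho I+T\Gamma)^{-1}-\mathbb E\operatorname{tr}(\rho I+S)^{-1}\le0 .$$
Hence $\Delta_T(\rho,1)\le\Delta_T(1,1)=\Delta_T$, and $K_T^{\rm fix}\le R+\Delta_T/2$. ∎

## D Proofs for Theorem 2 and Corollary 1

### Proof for Theorem 2

Almost surely $S\ne0$. Write $s_i$ for its eigenvalues and $\bar s$ for their mean.

For the upper bound, let $\rho$ be the smallest minimizer of $L(\cdot\,;S)$. Choose $w_t=(\rho^2+\bar s)^{-1/2}$ for all $t$, and $\ell=\rho(\rho^2+\bar s)^{-1/2}$. Then $J=d$, and (5) equals $R(S)$.

For the lower bound, let $\mathbf U$ be the $T\times d$ matrix with rows $U_t^\top$. Left multiplication by an orthogonal matrix preserves both the law of $\mathbf U$ and the matrix $S=\mathbf U^\top\mathbf U$. Any two $T\times d$ matrices with the same value of $S$ differ by such a factor. So, given $S$, the matrix $\mathbf U$ is distributed as $O\mathbf U_0$, where $O$ is a Haar orthogonal matrix and $\mathbf U_0$ is a fixed matrix with $\mathbf U_0^\top\mathbf U_0=S$.

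Take a singular value decomposition $\mathbf U_0=\sum_{i:s_i>0}\sqrt{s_i}\,e_if_i^\top$. Given $S$, every $U_t$ then has the law of
$$\sum_{i:s_i>0}\sqrt{s_i}\,(e_i^\top u)\,f_i,\qquad u\text{ uniform on the unit sphere of }\mathbb R^T .$$
This law is elliptical, with second moment matrix $S/T$.

Apply Lemma 2(a) under the conditional law given $S$, which is allowed because that lemma does not require independence. Under this law $S$ is constant, so the remainder $\Delta_T$ is zero. Inequality (14), with $S/T$ in place of $\Gamma$, gives
$$\mathbb E[k\mid S]\ge\kappa(r(S))\,R(S).$$
Taking expectations and using $\kappa\ge1/3$ completes the proof. ∎

### Proof for Corollary 1

Let $f(x)$ be the function minimized in the statement, and let
$$f_S(x)=\frac1{2d}\sum_i\ln\frac{(1+\bar sx^2)(1+s_i)}{(1+xs_i)^2}.$$
Substituting $x=1/\rho$ and using Proposition 1(a), we have $R(S)/d=\min_{[0,1]}f_S$.

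By Marchenko and Pastur (1967), the empirical distribution of the $s_i$ converges weakly in probability to the law of $\tau Z$. Also, $\bar s\to\tau$ in $L^2$, which controls the tails of the logarithms. So $f_S(x)\to f(x)$ in probability for each $x$. The convergence is uniform on $[0,1]$, because $|f_S'|\le2\bar s$ there.

Moreover, $\mathbb E\operatorname{tr}S^2=\tau^2d(T+d+1)/T=O(d)$. Hence $r(S)\ge\operatorname{tr}S/\sqrt{\operatorname{tr}S^2}\to\infty$ in probability. Theorem 2 and Fatou's lemma now give $\liminf K_T^{\rm ad}/d\ge\min f$.

Conversely, the fixed agent with $\ell=(1+\tau x^2)^{-1/2}$ and $w_t=x\ell$ has $\mathbb E[J]=d$. By (5),
$$\frac Kd=\frac12\ln(1+\tau x^2)+\frac1d\,\mathbb E\Big[\frac12\ln\det(I+S)-\ln\det(I+xS)\Big]\to f(x).$$
The expectations converge because both normalized log-determinants lie in $[0,\bar s]$ and are therefore uniformly integrable.

It remains to show that the minimum is positive. The function $f$ is continuous, and $f(0)>0$. For $x>0$, use $(1+\tau xZ)^2\le(1+\tau x^2Z)(1+\tau Z)$. Since $Z$ is not constant, Jensen's inequality is strict and gives
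$$f(x)\ge\frac12\,\mathbb E\ln\frac{1+\tau x^2}{1+\tau x^2Z}>0.\qquad∎$$

## E Proofs for Theorem 3 and Proposition 3

### Proof for Theorem 3

Fix $B\succ0$ and let $T\to\infty$ in (6). Lemma 2(a) and Proposition 1(b) give
$$\liminf_TK_T^{\rm ad}\ge\Phi(B). \tag{15}$$

Now let $w$ be bounded between two positive constants on $\mathbb R^d\setminus\{0\}$. Proposition 1(b), applied to the vector $\sqrt{w(U)}\,U$, shows that $\Delta_T(1,w)\to0$. So the agents of Lemma 2(b) satisfy
$$K\to F_\infty(w):=\frac d2\ln\frac{\mathbb E[w^2\|U\|^2]}d-\ln\det\mathbb E[wUU^\top]+\frac12\ln\det\Gamma . \tag{16}$$

We show that these two bounds meet. By Cauchy–Schwarz, $Q(B)\ge(\operatorname{tr}B\Gamma)^2/\operatorname{tr}\Gamma$. Hence $\ln\det B-Q(B)/2$ tends to $-\infty$ both at infinity and at the boundary of the positive definite cone. It therefore has a maximizer $B_*\succ0$, at which
$$B_*^{-1}=\mathbb E[w_*UU^\top],\qquad w_*(u)=\frac{u^\top B_*u}{\|u\|^2}.$$
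Multiplying by $B_*$ and taking traces gives $Q(B_*)=\mathbb E[w_*^2\|U\|^2]=d$. Thus
$$F_\infty(w_*)=\ln\det B_*+\tfrac12\ln\det\Gamma=\Phi(B_*).$$
By (15) and (16), $B_*$ maximizes $\Phi$ and both limits equal $\Phi(B_*)$. The function $w_*$ corresponds to the stated weights $\nu$.

Finally, take $B=\Gamma^{-1/2}$. Cauchy–Schwarz gives $Q(B)\le\mathbb E\|BU\|^2=d$, with equality if and only if $U$ is almost surely zero or an eigenvector of $\Gamma$. If this condition fails, then $\Phi(B)>0$. If it holds, then $w(u)=u^\top Bu/\|u\|^2$ satisfies $w(U)U=BU$. In that case $\mathbb E[wUU^\top]=\Gamma^{1/2}$ and $\mathbb E[w^2\|U\|^2]=d$, so $F_\infty(w)=0$. Since $U_t$ is a positive multiple of $X_t$, the theorem follows. ∎

### Proof for Proposition 3

(a) Let $D\neq0$ be symmetric with trace zero. Put $\Gamma_\epsilon=I+\epsilon D$ and $U=\Gamma_\epsilon^{1/2}g$, where $g\sim N(0,I)$. Let $\phi=g^\top Dg/\|g\|^2$ and $\zeta=2/(d+2)$. Then $\|U\|^2=\|g\|^2(1+\epsilon\phi)$, and $\phi$ is independent of $\|g\|$. The moments of the uniform law on the sphere give
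$$\mathbb E[\phi]=0,\qquad\mathbb E[\phi\,gg^\top]=\zeta D,\qquad d\,\mathbb E[\phi^2]=\zeta\operatorname{tr}D^2 .$$

Take $w=1-\epsilon b\phi$ with $b=1/(1+\zeta)$. For small $\epsilon$, this is a function of $U$ bounded between positive constants. It satisfies
$$\mathbb E[wUU^\top]=\Gamma_\epsilon^{1/2}(I-\epsilon b\zeta D)\Gamma_\epsilon^{1/2},\qquad\mathbb E[w^2\|U\|^2]=d+\epsilon^2(b^2-2b)\zeta\operatorname{tr}D^2+O(\epsilon^3).$$
Substituting into (16),
$$F_\infty(w)=\epsilon^2\operatorname{tr}D^2\Big[\frac14+\frac\zeta2(b^2-2b)+\frac{b^2\zeta^2}2\Big]+O(\epsilon^3)=\frac d{d+4}\cdot\frac{\epsilon^2\operatorname{tr}D^2}4+O(\epsilon^3).$$
By Proposition 1(a),
$$\lim_TR(T\Gamma_\epsilon)=-\tfrac12\ln\det\Gamma_\epsilon=\tfrac14\epsilon^2\operatorname{tr}D^2+O(\epsilon^3).$$
This proves the stated inequality.

Taking $d=2$ shows that $1/3$ is optimal in Theorem 1. For $a<4$ and large $d$, we have $d/(d+4)<1-a/d$. Since $r(\Gamma_\epsilon)\to d$, this rules out the factor $1-a/r$.

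The same conclusions hold for Theorem 2 by Fatou's lemma. Indeed, as $T\to\infty$ we have $S/T\to\Gamma_\epsilon$ almost surely. So $r(S)\to r(\Gamma_\epsilon)$, and by Proposition 1(a), $R(S)$ has the same limit as $R(T\Gamma_\epsilon)$.

(b) Here $L_T=\ln(1+T/2)-\frac12\ln(1+T)\to\infty$. On the other hand, $R(T\Gamma)\le L(\sqrt T;T\Gamma)\to\ln(3/2)$. The upper bound in Theorem 1 and Proposition 1(b) show that $K_T^{\rm fix}$ is bounded.

(c) Take $T=1$, $\ell=1$ and $w_0=1/\|U_0\|$, with $w_0=0$ if $U_0=0$. By (5),
$$k\le\tfrac12\ln(1+\|U_0\|^2)-\ln(1+\|U_0\|)+\tfrac12\le\tfrac12 .$$
For $\Gamma=a\operatorname{diag}(b,1)$, Proposition 1(a) gives $R(\Gamma)\to\ln\frac{1+b}{2\sqrt b}$ as $a\to\infty$. This limit is unbounded in $b$. ∎
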